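# Harker's Conditions and the Least Number of Generalized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized Nash game with a shared constraint, a compact set satisfying Harker's conditions contains an equilibrium whatever the objectives are. Disjoint sets of this kind therefore force several equilibria. We ask whether a constraint can force equilibria in any other way. For constraints given by finitely many convex analytic inequalities, and objectives that are $C^1$ and convex in each player's own strategy, we prove a min–max theorem: the least number of equilibria of a game on the constraint equals the largest number of pairwise disjoint compact Harker sets. In particular, every game has an equilibrium if and only if a compact Harker set exists. For scalar strategies, a parallelepiped $\{b^-\le Bx\le b^+\}$ admits a game with a unique equilibrium if and only if $B$ is sign-nonsingular. For general polytopes this question is coNP-hard. We also find the least dimension of the equilibrium set on a polytope, and show that the min–max theorem fails for some compact convex constraints whose strategy map is discontinuous.

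## 1 Introduction

The equilibria of a Nash game with a shared constraint $\mathbb C$ are the solutions of a quasi-variational inequality (QVI). Harker [9] gave conditions on a set $A$ under which a variational inequality (VI) over $A$ yields solutions of a QVI. Kulkarni and Shanbhag [11] showed that, for shared constraints, these conditions should be imposed on a modified QVI. The set $\mathbb C$ then satisfies them, which recovers a theorem of Facchinei et al. [6], and no other set with nonempty interior does. Sets without interior appear in [11] as exceptions. One example is a boundary point at which no player can move, and which is therefore an equilibrium of every game.

This paper starts from those exceptions. We fix $\mathbb C$, let the objectives vary, and ask how few equilibria a game can have. Each compact set satisfying Harker's conditions supplies one, which gives a lower bound. We show that this bound is attained, under a regularity assumption that covers all linear, convex quadratic and convex analytic constraints, bounded or not. When the bound is finite, one may pick any point in each minimal such set, and some smooth game has exactly these points as its equilibria.

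Earlier work studies equilibria for given or generic objectives. It includes uniqueness of normalized equilibria [14], their generic local uniqueness [15], uniqueness for QVIs [5], the local structure of the equilibrium set [4], and existence on unbounded sets [16]. We have not found in the literature a characterization of the constraints that allow uniqueness, or a converse to the bound above. The closest geometric work is that of Werner and Průša [17] on block-coordinate minimization. We use their observation that moving to the relative interior of a block's feasible set increases the dimension of the current face. Our main technical step converts this discontinuous measure of progress into a continuous convex function.

Section 2 fixes notation and assumptions. Section 3 proves the min–max theorem and gives examples that limit its scope. Section 4 applies it to uniqueness and to polytopes, and Section 5 concludes.

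## 2 Preliminaries

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{m_i}$, and $m=\sum_i m_i$. The shared constraint $\mathbb C\subseteq\mathbb R^m$ is nonempty, closed and convex, with recession cone $R$. As in [11], let
$$K_i(x^{-i})=\{y_i\mid (y_i,x^{-i})\in\mathbb C\},\qquad K(x)=\prod_i K_i(x^{-i}).$$
Let $E_i\subseteq\mathbb R^m$ be the coordinate subspace of player $i$. For $x\in\mathbb C$, the set $D_i(x)=\mathbb C\cap(x+E_i)$ consists of the profiles that player $i$ can reach alone.

A *game on* $\mathbb C$ is a tuple of functions $\varphi_i\in C^1(\mathbb R^m)$ with $\varphi_i$ convex in $x_i$. A point $x\in\mathbb C$ is a *generalized Nash equilibrium* (GNE) if it minimizes $\varphi_i$ over $D_i(x)$ for every $i$. With $F=(\nabla_{x_i}\varphi_i)_i$, this says that $x$ solves QVI$(K,F)$:
$$x\in K(x),\qquad F(x)^T(y-x)\ge0\quad\forall y\in K(x).$$
Replacing $K(x)$ by a fixed set $A$ gives VI$(A,F)$.

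**Definition 1 (Harker set)** *A nonempty closed convex set $A\subseteq\mathbb C$ is a Harker set if $K(x)\cap\mathbb C\subseteq A$ for all $x\in A$. We write $h(\mathbb C)\in\{0,1,\dots,\infty\}$ for the largest number of pairwise disjoint compact Harker sets.*

These are Harker's conditions for the modified map $K\cap\mathbb C$ of [11]. They imply $D_i(x)\subseteq A$ for $x\in A$. A nonempty intersection of Harker sets is a Harker set. Hence every compact Harker set contains a minimal one, distinct minimal ones are disjoint, and $h(\mathbb C)$ is their number.

**Assumption 2**

(A1) *$K$ is lower semicontinuous on $\mathbb C$; equivalently, each $D_i$ is.*

(A2) *The linear spaces parallel to the affine hulls of the sets $K(x)$, $x\in\mathbb C$, are finite in number.*

We invoke these assumptions only where stated. Condition (A2) is automatic for scalar strategies.

We write $\operatorname{ri}S$ for the relative interior of $S$, and $\operatorname{dir}S$ for the linear space parallel to its affine hull. For $x\in\mathbb C$, let $G(x)$ be the face of $\mathbb C$ with $x\in\operatorname{ri}G(x)$, and put
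$$V(x)=\operatorname{dir}K(x)=\bigoplus_i\operatorname{dir}D_i(x).$$
We call $x$ *settled* if $x\in\operatorname{ri}K(x)$. In that case $L(x)=\mathbb C\cap(x+V(x))$ is its *cell*. A point $x\in\mathbb C$ is a *blockwise minimum* of $f:\mathbb C\to\mathbb R$ if it minimizes $f$ over every $D_i(x)$.

The next two lemmas are proved in the Appendix. Settled points are the interior local minima of a constant function in the sense of [17], and the statements about faces in Lemma 3(a),(b) are special cases of results there. The semicontinuity in (d) is classical [2].

**Lemma 3**

(a) *$x\in\operatorname{ri}D_i(x)$ if and only if $D_i(x)\subseteq G(x)$.*

(b) *Let $x$ be settled and $G=G(x)$. Then every point of $\operatorname{ri}G$ is settled, and $V(x)=\bigoplus_i(E_i\cap\operatorname{dir}G)$. For each $y\in G$, the set $\mathbb C\cap(y+V(x))$ is a Harker set contained in $G$.*

(c) *Every Harker set contains a settled point, and contains the cell of each of its settled points.*

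(d) *Assumption 2 holds if $\mathbb C=\{x\mid g_j(x)\le0\ \forall j\}$ for finitely many convex real-analytic $g_j:\mathbb R^m\to\mathbb R$.*

**Lemma 4** *Suppose (A1) holds and $R\cap E_i=\{0\}$ for all $i$. If $f$ is continuous and strictly convex on $\mathbb C$, then its blockwise minima are exactly the GNEs of some game with $C^\infty$ objectives.*

Throughout, $\rho:\mathbb R\to\mathbb R$ is a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive elsewhere. Recall that for any sequence $\theta_k\in C^\infty(\mathbb R^m)$ there are $\varepsilon_k>0$ such that $\sum_k\varepsilon_k\theta_k$ converges to a $C^\infty$ function.

## 3 The equilibria forced by a shared constraint

We begin with the known direction, which combines Harker's theorem with [11, Proposition 8].

**Theorem 5 (Harker [9]; Kulkarni and Shanbhag [11])** *If $A$ is a Harker set and $F$ is continuous, then every solution of VI$(A,F)$ solves QVI$(K,F)$.*

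A continuous VI on a compact convex set has a solution [7]. So every game has a GNE in every compact Harker set, and at least $h(\mathbb C)$ GNEs in all.

To attain this bound, we construct a convex function with few blockwise minima. Proposition 7 removes blockwise minima at unsettled points, and Theorem 8 controls the minima on cells. The first step replaces face dimension by a smooth convex function.

**Lemma 6** *Let $Q\subseteq\mathbb C$ be compact and convex, and let $X\subseteq Q$ be nonempty and compact. Let $T:X\to Q$ be continuous, with $\dim G(Tx)>\dim G(x)$ for all $x\in X$. Then there is a convex $g\in C^\infty(\mathbb R^m)$ with*
$$0\le g\le1\ \text{ on }Q,\qquad g(x)-g(Tx)\ge\frac1{2m+4}\ \text{ on }X.$$

**Proof:** Let $\mathcal G$ be the convex set of convex $C^\infty$ functions on $\mathbb R^m$ satisfying $-1\le g\le m+1$ on $Q$. After rescaling, it suffices to find $g\in\mathcal G$ with $g-g\circ T>1/2$ on $X$.

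Suppose there is none. Separating $\{g-g\circ T\mid g\in\mathcal G\}$ from the open convex set $\{v\in C(X)\mid v>1/2\}$ gives a probability measure $\mu$ on $X$ with
$$\int(g-g\circ T)\,d\mu\le\tfrac12\qquad\forall g\in\mathcal G.\tag{1}$$

Put $\delta(x)=m-\dim G(x)$. This function is convex on $\mathbb C$, since a face containing an inner point of a segment in $\mathbb C$ contains the faces of both endpoints. It is also Borel. Indeed, $\dim G(x)\ge k$ if and only if, for some $n$, the set $\mathbb C$ contains a $k$-dimensional ball of radius $1/n$ centered at $x$, and for fixed $n$ this condition is closed.

By Lusin's theorem, there is a compact $Q'\subseteq Q$ such that $\delta|_{Q'}$ is continuous and $\mu\{x\mid Tx\notin Q'\}<1/(2m)$. The set
$$\Gamma=\operatorname{conv}\big(\{(x,\delta(x))\mid x\in Q'\}\cup(Q\times\{m\})\big)$$
is compact and lies in the epigraph of $\delta$. Hence $\gamma(x)=\min\{t\mid(x,t)\in\Gamma\}$ is convex and lower semicontinuous on $Q$. It satisfies $\delta\le\gamma\le m$, with $\gamma=\delta$ on $Q'$. Since $\delta-\delta\circ T\ge1$,
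$$\int(\gamma-\gamma\circ T)\,d\mu>1-m\cdot\frac1{2m}=\frac12.$$

On the other hand, $\gamma$ is the supremum of countably many affine functions, one of which may be taken to be zero. Mollifying their finite maxima gives members of $\mathcal G$ that converge to $\gamma$ pointwise on $Q$. By dominated convergence, (1) holds for $\gamma$. This is a contradiction. ∎

**Proposition 7** *Suppose (A1) holds and $Z\subseteq\mathbb C$ is finite. Let $\ell:\mathbb R^m\to\mathbb R$ be convex, and $C^2$ with positive definite Hessian outside $Z$. Then there is a continuous strictly convex $f:\mathbb C\to\mathbb R$ such that*

(i) *$\ell\le f\le\ell+1$ on $\mathbb C$, and $f=\ell$ on $Z$;*

(ii) *every blockwise minimum $x\notin Z$ of $f$ is settled and minimizes $f$ over $L(x)$.*

**Proof:** Call a function *facially smooth* at $x$ if its directional derivative at $x$ is finite and linear on $\operatorname{dir}G(x)$. We construct $f$ to be facially smooth outside $Z$, with a unilateral direction of slope $-\infty$ at each unsettled point outside $Z$. Directional derivatives of the series below can be taken termwise, by monotone convergence of difference quotients of convex functions.

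**Step 1.** *The unsettled points outside $Z$ are covered by countably many compact sets $X\subseteq\mathbb C\setminus Z$ with the following property. For some player $i$ and some continuous $T:X\to\mathbb C$, every $x\in X$ satisfies $x\notin\operatorname{ri}D_i(x)$ and $Tx\in\operatorname{ri}D_i(x)$.*

Proof: Fix $i$ and $k$, and let $\Sigma=\{x\in\mathbb C\mid\dim D_i(x)=k\}$. Given $\bar x\in\Sigma$, choose affinely independent $p_0,\dots,p_k\in D_i(\bar x)$. If $\bar x\in\operatorname{ri}D_i(\bar x)$, choose them with barycenter $\bar x$.

The projections $p_j(x)$ of $p_j$ onto $D_i(x)$ are continuous in $x$, because $D_i$ is lower semicontinuous with closed graph and convex values. They remain affinely independent near $\bar x$. Thus $\dim D_i$ is lower semicontinuous, and $\Sigma$ is locally closed.

For $x\in\Sigma$ near $\bar x$, the $p_j(x)$ form an affine basis for $D_i(x)$, so their barycenter $Tx$ lies in $\operatorname{ri}D_i(x)$. If $\bar x\in\operatorname{ri}D_i(\bar x)$, the barycentric coordinates of such $x$ are close to $1/(k+1)$, so $x\in\operatorname{ri}D_i(x)$ too.

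It follows that $\{x\in\Sigma\setminus Z\mid x\notin\operatorname{ri}D_i(x)\}$ is locally compact. Countably many compact relative neighborhoods, each carrying a map $T$, cover it. Now let $i$ and $k$ vary.

**Step 2.** *Fix such $X$ and $T$, and put $d(x)=Tx-x$. Let $\mathcal B$ be a closed ball with $X\cup T(X)\subseteq\operatorname{int}\mathcal B$, and let $Q=\mathbb C\cap\mathcal B$. There is a continuous convex $g:Q\to[0,1]$, facially smooth on $\mathbb C\cap\operatorname{int}\mathcal B$, with $g'(x;d(x))=-\infty$ on $X$.*

Proof: For $x\in X$ and $0<t\le1$, the point $y=x+td(x)$ lies in $\operatorname{ri}D_i(x)=\operatorname{ri}D_i(y)$. By Lemma 3(a), $G(y)$ contains $D_i(x)$, whereas $G(x)$ does not. So $G(x)$ is a proper face of $G(y)$ and has smaller dimension.

Apply Lemma 6 to $x\mapsto x+4^{-n}d(x)$ to obtain $g_n$. Convexity gives $g_n'(x;d(x))\le-4^n/(2m+4)$ on $X$. The function $g=\sum_{n\ge1}2^{-n}g_n$ therefore has slope $-\infty$ along $d(x)$.

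If $x\in\mathbb C\cap\operatorname{int}\mathcal B$ and $v\in\operatorname{dir}G(x)$, then $x\pm\tau v\in Q$ for some $\tau>0$. Hence $|\nabla g_n(x)^Tv|\le1/\tau$ for all $n$, and $g'(x;v)=\sum_n2^{-n}\nabla g_n(x)^Tv$ is finite and linear in $v$.

**Step 3.** *There is a continuous convex $f_X$ on $\mathbb C$ that satisfies (i), is facially smooth outside $Z$, and has $f_X'(x;d(x))=-\infty$ on $X$.*

Proof: We patch by taking a maximum, as in [1, 8]. Choose a smooth $\chi:\mathbb R^m\to[0,2]$ that equals $2$ near $X$ and has compact support in $\operatorname{int}\mathcal B\setminus Z$. Put
$$u=\big(\max\{g+\chi-1,0\}\big)^2\ \text{ on }Q,\qquad u=0\ \text{ on }\mathbb C\setminus Q.$$
Then $u$ is continuous and facially smooth, takes values in $[0,4]$, and vanishes outside the support of $\chi$. Near $X$ it equals $(g+1)^2$.

The Hessian of $\ell$ is uniformly positive definite on the support of $\chi$. So $\Lambda\ell+4\chi$ is convex for some $\Lambda\ge4$. On $Q$,
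$$\Lambda\ell+u=\max_{0\le s\le2}\big\{(\Lambda\ell+2s\chi)+2s(g-1)-s^2\big\},$$
which is convex. Outside the support of $\chi$, the function equals $\Lambda\ell$. It is therefore locally convex on $\mathbb C$, and hence convex. Take $f_X=\ell+u/\Lambda$.

**Step 4.** *Conclusion.*

Proof: Let $f$ be a convex combination of $\ell$ and all the $f_X$, with positive weights. It is continuous and satisfies (i). It is strictly convex because $\ell$ is, and it is facially smooth outside $Z$.

Each unsettled point outside $Z$ has a unilateral direction of slope $-\infty$. So a blockwise minimum $x\notin Z$ is settled. The linear function $f'(x;\cdot)$ on $\operatorname{dir}G(x)$ is nonnegative on each subspace $\operatorname{dir}D_i(x)$, and hence vanishes on their sum $V(x)$. By convexity, $x$ minimizes $f$ over $L(x)$. ∎

We need one result from the literature, due to Greene and Wu [8] (see also [1, Section 1]). Let $U\subseteq\mathbb R^m$ be open, and let $\ell_0$ be locally on $U$ the sum of a convex function and a $C^2$ function with positive definite Hessian. Then, for every continuous $\varepsilon:U\to(0,\infty)$, some $\ell\in C^\infty(U)$ with positive definite Hessian satisfies $|\ell-\ell_0|\le\varepsilon$.

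**Theorem 8** *Suppose Assumption 2 holds. If a finite set $Z\subseteq\mathbb C$ meets every compact Harker set, then some game with $C^\infty$ objectives has all its GNEs in $Z$. Consequently, in $\{0,1,\dots,\infty\}$,*
$$\min_{\text{games on }\mathbb C}\ \#\{\text{GNEs}\}=h(\mathbb C).$$
*If $h(\mathbb C)<\infty$, every choice of one point from each minimal compact Harker set is the set of GNEs of a $C^\infty$ game.*

**Proof:** The last two claims follow from the first and Theorem 5. If $R\cap E_i$ contains some $r\ne0$, then a game with $\varphi_i(x)=-r^Tx$ has no GNE. So assume $R\cap E_i=\{0\}$ for all $i$. By Lemma 4, it suffices to find a continuous strictly convex $f$ with no blockwise minimum outside $Z$. Let $\mathcal V$ be the finite family of spaces $V(x)$.

**Step 1.** *There are finitely many compact cells, and each is a face of $\mathbb C$.*

Proof: If $L(x)$ is compact, then $R\cap V(x)=\{0\}$. By Lemma 3(b), the sets $\mathbb C\cap(y+V(x))$, $y\in G(x)$, partition $G(x)$ into compact Harker sets. Each meets $Z$, so the partition is finite. Since $G(x)$ is connected, $L(x)=G(x)$. Every compact cell has the form $\mathbb C\cap(z+V)$ with $z\in Z$ and $V\in\mathcal V$, which gives finiteness.

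**Step 2.** *There is $a\in\mathbb R^m$ such that $z\mapsto a^Tz$ is injective on $Z$, and every nonzero cone $R\cap V$, $V\in\mathcal V$, contains a unit vector $r_V$ with $a^Tr_V<0$.*

Proof: Take $a_0$ in the relative interior of the polar cone of $R$. Then $a_0^Tr<0$ for all $r\in R\setminus(-R)$. If $R\cap V$ contains such an $r$, every $a$ near $a_0$ works for $V$. Otherwise $R\cap V$ is a nonzero subspace, and every $a$ not orthogonal to it works. So it suffices to choose $a$ near $a_0$ and outside finitely many proper subspaces.

**Step 3.** *There are a convex $\psi:\mathbb R^m\to\mathbb R$, a number $\alpha>0$, and a point $z_L\in Z\cap L$ for each compact cell $L$, such that*
$$\psi(x)\ge\psi(z_L)+3\alpha|x-z_L|\qquad(x\in L),\tag{2}$$
$$\psi(x+tr_V)\le\psi(x)-3\alpha t\qquad(x\in\mathbb R^m,\ t\ge0,\ \text{all }r_V).\tag{3}$$

Proof: If $Z=\emptyset$, there are no compact cells, and $\psi(x)=a^Tx$ works. Otherwise consider the polyhedron
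$$P=\operatorname{conv}Z+\operatorname{cone}\{r_V\}\subseteq\mathbb C.$$
A compact cell $L$ is a bounded face, so $P\cap\operatorname{aff}L=P\cap L=\operatorname{conv}(Z\cap L)$.

Let $z_L$ minimize $a^Tz$ on $Z\cap L$. Choose $\alpha>0$ so that $a^Tr_V\le-3\alpha$ for all $r_V$, and $a^T(p-z_L)\ge3\alpha|p-z_L|$ for all $L$ and all $p\in Z\cap L$. The latter inequality extends to $P\cap L$ by convexity.

By Hoffman's error bound [10] and Step 1, there is $H>0$ with $\operatorname{dist}(x,P\cap L)\le H\operatorname{dist}(x,P)$ for all compact cells $L$ and all $x\in\operatorname{aff}L$. Put
$$\psi(x)=a^Tx+H(|a|+3\alpha)\operatorname{dist}(x,P).$$
For $x\in L$, let $p$ be the nearest point of $P\cap L$. Then $\psi(x)\ge a^Tp+3\alpha|x-p|$, which gives (2). Inequality (3) follows from $P+tr_V\subseteq P$.

**Step 4.** *Conclusion.*

Proof: Apply the Greene–Wu theorem on $\mathbb R^m\setminus Z$ with
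$$\ell_0(x)=\psi(x)+\alpha\sqrt{1+|x|^2},\qquad\varepsilon(x)=\alpha\min\{1,\operatorname{dist}(x,Z)^2\},$$
and set $\ell=\ell_0$ on $Z$. On any line, $\ell$ is continuous, is convex between points of $Z$, and has the same one-sided derivatives as $\ell_0$ at those points. Thus $\ell$ is convex on $\mathbb R^m$.

By (2), $\ell(x)\ge\ell(z_L)+\alpha|x-z_L|$ on each compact cell $L$. By (3), $\ell(x+tr_V)\to-\infty$ as $t\to\infty$.

Take $f$ from Proposition 7, and suppose $x\notin Z$ is a blockwise minimum. Then $x$ minimizes $f$ over $L=L(x)$. If $L$ is compact, this contradicts
$$f(x)\ge\ell(x)>\ell(z_L)=f(z_L).$$
If $L$ is unbounded, it contains the ray $x+\mathbb R_+r_{V(x)}$, along which $f\le\ell+1$ tends to $-\infty$. This is again a contradiction. ∎

Theorem 8 shows that Harker's argument gives all the information about existence that the constraint alone can give. When $h(\mathbb C)$ is finite, the same is true of location.

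**Corollary 9** *Suppose Assumption 2 holds.*

(a) *Every game on $\mathbb C$ has a GNE if and only if $\mathbb C$ has a compact Harker set.*

(b) *If $h(\mathbb C)<\infty$, a set $S$ contains a GNE of every game if and only if it contains a compact Harker set.*

(c) *If $h(\mathbb C)<\infty$, the solution sets of QVI$(K,F)$, as $F$ ranges over all continuous maps, are exactly the closed subsets of $\mathbb C$ that meet every compact Harker set.*

**Proof:** Part (a) is the case distinction between $h(\mathbb C)=0$ and $h(\mathbb C)\ge1$. For (b), sufficiency is Theorem 5. If $S$ contains no compact Harker set, choose the points in Theorem 8 outside $S$.

In (c), solution sets are closed by (A1), and they meet every compact Harker set by Theorem 5. Conversely, given such a set $S$, take a game whose GNEs lie in $S$. Multiply its map $F$ by $\operatorname{dist}(\cdot,S)$. ∎

Two examples mark the limits of these results. The first shows that finiteness is needed in Corollary 9(b). The second shows that (A1) is needed in Theorem 8.

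**Example 1.** Let three scalar players share $\mathbb C=\{x\in[0,1]^3\mid x_1=x_2\}$. Only player 3 can move, and the diagonal $\{(t,t,t)\}$ contains no Harker set. Yet every game has a GNE on the diagonal, found by solving the VI on $[0,1]$ for the map $t\mapsto F_3(t,t,t)$. □

**Example 2.** Let $W=\{(x_1,x_2)\in[0,\frac12]^2\mid x_1^2\le x_2,\ x_2^2\le x_1\}$. On $W$, put $p=x_1^2/x_2$ and $q=x_2^2/x_1$, with $p=q=0$ at the origin. These functions are convex and lower semicontinuous. Let four scalar players share the compact convex set $\mathbb C$ given by
$$(x_1,x_2)\in W,\qquad x_2-3x_1\le x_3\le3x_2-x_1,\qquad3q-2\le x_3+x_4\le2-3p.$$
We claim that $h(\mathbb C)=1$, but that every game has uncountably many GNEs.

On the segment $I=\{0\}^3\times[-2,2]$ we have $K(x)=I$. Since $p,q\le1$, we have $p+q\le1+pq\le5/4$, so the bounds on $x_3+x_4$ never coincide. From a point outside $I$, player 4 can therefore make those bounds slack. A small move of player 3 makes the bounds on $x_3$ slack. Small moves of players 1 and 2 then reach $\operatorname{int}\mathbb C$. By Lemma 3(c), the only Harker sets are $I$ and $\mathbb C$.

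At the point $(r,r^2,r^2-3r,3r-r^2-1)$, with $0<r<\frac12$, the only unilateral move is a decrease of $x_4$. So this point is a GNE unless $F_4>0$ there. If a game had only countably many GNEs, letting $r\to0$ would give $F_4(0,0,0,-1)\ge0$. The symmetry $x\mapsto(x_2,x_1,-x_3,-x_4)$ of $\mathbb C$ likewise gives $F_4(0,0,0,1)\le0$. As $F_4$ is nondecreasing in $x_4$, it would vanish between these points. That whole segment would consist of GNEs, a contradiction. □

## 4 Applying the min–max theorem

For uniqueness on a compact set, (A2) is unnecessary. Moreover, the game can be chosen so that $F$ is a strictly monotone gradient on $\mathbb C$.

**Theorem 10** *Let $\mathbb C$ be compact, suppose (A1) holds, and let $z\in\mathbb C$. The following are equivalent.*

(a) *$z$ is the only GNE of some game.*

(b) *$z$ belongs to every Harker set.*

(c) *$z$ is the only GNE of a game in which all players minimize the same convex $\varphi\in C^\infty(\mathbb R^m)$, and $\varphi$ is strictly convex on $\mathbb C$.*

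*In particular, some game on $\mathbb C$ has a unique GNE if and only if $h(\mathbb C)=1$.*

**Proof:** Clearly (c) implies (a), and (a) implies (b) by Theorem 5. Assume (b), and apply Proposition 7 with $Z=\{z\}$ and $\ell(x)=|x-z|^2$. Then $f(z)=0$ and $f>0$ elsewhere. Every cell contains $z$, so $z$ is the only blockwise minimum of $f$.

Let $y(x)$ minimize $f$ over $\bigcup_iD_i(x)$. By the maximum theorem, $f(x)-f(y(x))$ is continuous, and it is positive for $x\ne z$. It is therefore at least some $\eta_k\in(0,1/k]$ on $\{f\ge1/k\}$.

Choose strictly convex $f_k\in C^\infty(\mathbb R^m)$ with $f-\eta_k<f_k\le f$ on $\mathbb C$. To obtain it, mollify a maximum of finitely many affine minorants, add a small multiple of $|x|^2$, and subtract a small constant. With suitable $\varepsilon_k>0$, the function
$$\varphi=\sum_k\varepsilon_k\,\rho(f_k-1/k)$$
is smooth, convex and nonnegative, and $\varphi(z)=0$.

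Let $x\in\mathbb C\setminus\{z\}$. If $f(x)<1/k$, the $k$th term vanishes at both $x$ and $y(x)$. Otherwise $f_k(y(x))\le f(x)-\eta_k<f_k(x)$. So no term is larger at $y(x)$ than at $x$. When $f(x)\ge2/k$, the $k$th term is strictly smaller at $y(x)$, and it is strictly convex near $x$. Hence $x$ is not a GNE, and $\varphi$ is strictly convex on $\mathbb C$. ∎

For parallelepipeds, this criterion becomes a classical condition from qualitative matrix theory. A square matrix is *sign-nonsingular* if every matrix with the same pattern of signs $+,-,0$ is nonsingular.

**Corollary 11** *Let all strategies be scalar and $\mathbb C=\{x\mid b^-\le Bx\le b^+\}$, where $B$ is square and nonsingular and $b^-<b^+$. Some game on $\mathbb C$ has a unique GNE if and only if $B$ is sign-nonsingular.*

**Proof:** For $x\in\mathbb C$, let $\sigma_k$ be $1$, $-1$ or $0$ according as the upper bound, the lower bound or neither is active in row $k$. Every $\sigma\in\{-1,0,1\}^N$ occurs. Player $j$ can increase $x_j$ exactly when column $j$ of $\operatorname{diag}(\sigma)B$ is nonpositive, and can decrease it exactly when that column is nonnegative. So $x$ is settled if and only if every column is zero or has entries of both signs.

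A nonzero $\sigma$ with this property exists if and only if $B$ is not sign-nonsingular. This is a standard criterion [3]. In one direction, rescale the entries of $B$ by positive factors to obtain $\tilde B$ with $\sigma^T\tilde B=0$. In the other, take the signs of a left null vector of a singular $\tilde B$.

If $B$ is sign-nonsingular, all settled points are interior. By Lemma 3(c), $\mathbb C$ is then the only Harker set. Otherwise the opposite faces given by $\sigma$ and $-\sigma$ contain disjoint Harker sets, by Lemma 3(b). ∎

Sign-nonsingularity can be tested in polynomial time [12]. The next example uses the same calculation to show that monotone games need not attain the minimum once $h(\mathbb C)=2$.

**Example 3.** Let three scalar players share
$$\mathbb C=\{x\in\mathbb R^3\mid|4x_k-(x_1+x_2+x_3)|\le1,\ k=1,2,3\}.$$
Write $e=(1,1,1)$. The settled points are those with $\sigma\in\{0,e,-e\}$, so the minimal Harker sets are $\{e\}$ and $\{-e\}$. By Theorem 8, some smooth game has exactly two GNEs.

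On the open edge with $\sigma=(0,1,1)$, the only unilateral move is an increase of $x_1$. If a game has only countably many GNEs, continuity therefore gives $F_1(e)\le0$. By symmetry, $F(e)\le0\le F(-e)$. If $F$ is monotone on $\mathbb C$, this forces $F(e)=F(-e)=0$. The solution set of a continuous monotone VI is convex [7], so every point of $[-e,e]$ solves VI$(\mathbb C,F)$ and is a GNE. Hence every monotone game on $\mathbb C$ has uncountably many GNEs. □

For general polytopes, the uniqueness criterion is hard to test.

**Proposition 12** *Consider three players with vector strategies and a polytope $\mathbb C$ given by rational inequalities. Deciding whether some game on $\mathbb C$ has a unique GNE is coNP-hard, and computing the least number of GNEs is #P-hard.*

**Proof:** Let $\Pi\subseteq[0,1]^n$ be a nonempty rational polytope. Player 1 chooses $(t,s)$ in
$$\Pi'=\{(t,s)\mid t\in\Pi,\ 0\le s_j\le\min\{t_j,1-t_j\}\ \forall j\}.$$
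Player 2 chooses $y\in\mathbb R^n$, and player 3 chooses $r\in\mathbb R$. With $\Delta=\sum_j(t_j-y_j)$, impose
$$-1\le y_j\le t_j\quad\forall j,\qquad\Delta\le r\le2\Delta+\sum_js_j.$$

If $\Delta+\sum_js_j>0$, player 3 can make both bounds on $r$ slack. A small move of player 2 then makes the bounds on $y$ slack, and a small move of player 1 reaches $\operatorname{ri}\Pi'$. The resulting point is settled, and its cell is $\mathbb C$.

Otherwise $y=t$, $s=0$ and $r=0$. If $t\notin\{0,1\}^n$, player 1 can raise some $s_j$, which leads to the previous case. If $t\in\{0,1\}^n$, nobody can move. By Lemma 3(c),
$$h(\mathbb C)=\max\{1,|\Pi\cap\{0,1\}^n|\}.$$

Take for $\Pi$ the linear relaxation of a 3-CNF formula with one additional unused variable. It contains $(\frac12,\dots,\frac12)$. If the formula has $\nu$ satisfying assignments, then $h(\mathbb C)=\max\{1,2\nu\}$. Both claims follow from Theorem 8. ∎

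Finally, when every game on a polytope has infinitely many GNEs, the cells determine how small the equilibrium set can be.

**Theorem 13** *If $\mathbb C$ is a polytope, the least Hausdorff dimension of the set of GNEs of a game on $\mathbb C$ is*
$$\max\{\dim G(x)-\dim K(x)\mid x\text{ settled}\}.$$

**Proof:** Let $x$ be settled, and write $G=G(x)$ and $V=V(x)$. By Lemma 3(b) and Theorem 5, every game has a GNE in $y+V$ for each $y\in G$. The orthogonal projection of the equilibrium set onto $V^\perp$ thus contains that of $G$, which has dimension $\dim G-\dim V$. This gives the lower bound.

For the upper bound, write $\mathbb C=\{x\mid s_j(x)\ge0\ \forall j\}$ with $s_j$ affine. The entropy $f=\sum_js_j\log s_j$ is continuous and strictly convex on $\mathbb C$. If $x$ is unsettled, some unilateral move leaves $G(x)$. That move raises some $s_j$ from zero, so $f$ has slope $-\infty$ along it.

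Every blockwise minimum is therefore settled, and lies in one of the finitely many sets
$$\{w\in\operatorname{ri}G\mid\nabla(f|_G)(w)\perp V\},$$
with $G$ and $V$ as above. The Hessian of $f|_G$ is positive definite on $\operatorname{dir}G$. By the implicit function theorem, each of these sets is a smooth manifold of dimension $\dim G-\dim V$. Lemma 4 completes the proof. ∎

## 5 Concluding remarks

Under Assumption 2, the compact sets satisfying Harker's conditions determine whether existence is guaranteed, and how few equilibria a game can have. Apart from $\mathbb C$ itself, these are precisely the sets that the uniqueness theorem of [11] leaves out by requiring nonempty interior.

Harker's theorem needs no continuity of the strategy map, but Example 2 shows that our converse does. We have not determined whether (A2), which matters only for vector strategies, can be removed from Theorem 8. Example 3 shows that the least number of equilibria among monotone games must be governed by a different quantity.

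## A Proofs of Lemmas 3 and 4

We use two standard facts about a face $G$ of $\mathbb C$ [13, Section 18]. First, $G=\mathbb C\cap\operatorname{aff}G$. Second, $G$ contains every convex subset of $\mathbb C$ whose relative interior it meets.

**Proof of Lemma 3.**

(a) If $x\in\operatorname{ri}D_i(x)$, then $D_i(x)\subseteq G(x)$ by the second fact. Conversely, this inclusion gives $D_i(x)=G(x)\cap(x+E_i)$, which has $x$ in its relative interior.

(b) The formula for $V(x)$ follows from the proof of (a). In particular, $\mathbb C\cap(y+V(x))\subseteq G$ for $y\in G$.

Let $w\in G$ and $w+d\in D_i(w)$. Since $x\in\operatorname{ri}G$, we can write $x=\theta w+(1-\theta)w'$ with $w'\in G$ and $0<\theta<1$. Then $x+\theta d\in D_i(x)$, so $d\in V(x)$. Thus $K(w)\subseteq w+V(x)$ for all $w\in G$, which proves that the stated sets are Harker sets. It also gives $D_i(w)\subseteq G$, so the points of $\operatorname{ri}G$ are settled by (a).

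(c) Let $A$ be a Harker set. If $x\in\operatorname{ri}A$, then $D_i(x)\subseteq A\subseteq G(x)$ for all $i$, so $x$ is settled.

Now let $x\in A$ be any settled point. The convex set $U=\operatorname{ri}G(x)\cap(x+V(x))$ is dense in $L(x)$. By (b), $K(w)$ is a neighborhood of $w$ in $x+V(x)$ for each $w\in U$. Hence $A\cap U$ is nonempty, open and closed in $U$. So $U\subseteq A$, and $L(x)\subseteq A$.

(d) Let $W_j$ be the space of directions along which $g_j$ is constant. Suppose $g_j$ vanishes at an inner point of a segment in $\mathbb C$. By convexity it vanishes on the segment, and by analyticity on the whole line. The direction of that line then belongs to $W_j$ [13, Section 8].

Let $x^k\to x$ in $\mathbb C$, let $x+d\in D_i(x)$, and let $0<t<1$. For each $j$, either $g_j(x+td)<0$ or $d\in W_j$. Hence $x^k+td\in D_i(x^k)$ for large $k$. Letting $t\to1$ gives (A1).

For $w\in\operatorname{ri}D_i(x)$, the same observation gives
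$$\operatorname{dir}D_i(x)=E_i\cap\bigcap_{j:\,g_j(w)=0}W_j.$$
There are finitely many such spaces, which gives (A2). ∎

**Proof of Lemma 4.** Fix $i$. Since $R\cap E_i=\{0\}$, the projection $x\mapsto x^{-i}$ is proper on $\mathbb C$. The set of points $x$ that minimize $f$ over $D_i(x)$ is closed by (A1), and it meets each $D_i(x)$ exactly once. It is therefore the graph of a continuous map $x_i=b(x^{-i})$ on a closed convex set. Extend $b$ continuously to $\mathbb R^{m-m_i}$ by nearest-point projection.

Enumerate the affine functions $a_k$ on $\mathbb R^{m_i}$ with rational coefficients. Let $\chi_k\ge0$ be a smooth function of $x^{-i}$ that is positive exactly on the open set $\{a_k\circ b<0\}$. With suitable $\varepsilon_k>0$, the function
$$\varphi_i(x)=\sum_k\varepsilon_k\,\chi_k(x^{-i})\,\rho(a_k(x_i))$$
is smooth, nonnegative and convex in $x_i$.

It vanishes when $x_i=b(x^{-i})$. Otherwise some $a_k$ is negative at $b(x^{-i})$ and positive at $x_i$, so $\varphi_i(x)>0$. Thus $\varphi_i$ and $f$ have the same minimizer on every $D_i(x)$. ∎
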